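\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\fO}{\mathfrak{O}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BC}{BC}

\title{Minimax Filtering in Observable Hidden Markov Models\\ with Adversarial Corruptions}
\author{Claude}
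\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes filter is the best way to track the state of a hidden Markov model (HMM), provided that the data follow the model. If an adversary can corrupt some observations or transitions, the natural goal is instead the filter with the smallest worst-case risk. Finding it means solving a game of imperfect information, and general methods for such games take time exponential in the horizon or in the number of states. We ask: \emph{can a nearly minimax filter be found efficiently, with no assumption on the dynamics?}

We give a polynomial-time approximation scheme for observable HMMs. It tolerates every rate of corrupted observations below the threshold at which an adversary can destroy observability, and any rate of corrupted transitions. Its filter is within $\epsilon$ of the minimax risk of the given model and remembers only $O(1/\epsilon)$ observations, however many states there are. The analysis rests on a dimension-free form of the belief contraction theorem of Golowich, Moitra and Rohatgi. We also show that memory $\Omega(1/\epsilon)$ is necessary, so minimax filters, unlike Bayes filters, do not forget exponentially fast. Finally, we determine up to a constant factor how accurately the clean posterior can be recovered when an adversary sees the entire trajectory and chooses which observations to replace.
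\end{abstract}

\section{Introduction}

Filtering is the task of estimating the current state of a system from a stream of noisy measurements. It underlies localization, tracking and patient monitoring, and it is the first step of most approaches to acting under partial observability. For a hidden Markov model (HMM) the optimal solution is a short recursion. But the recursion trusts its input completely. Sensors fail or are spoofed, and the state may be moved in ways that the model does not anticipate. One bad measurement can give the true state posterior probability zero, and unless the dynamics mix, the error may never be repaired.

Robust statistics has a standard formulation of this difficulty, due to Huber \cite{Hub64,Hub65}. Each measurement is replaced by an adversary with probability $\eta$, and we seek the procedure whose worst-case risk is smallest. Huber solved this problem for location estimation and for simple hypothesis tests. Attempts to carry it over to filtering date from the 1970s and have concentrated on linear systems. They have produced updates that are minimax for a single step \cite{MM77}, approximations to first order in $\eta$ \cite{SM94}, and algorithms that compete with an oracle that knows where the corruptions are \cite{CKMY22}.

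The multi-step minimax problem is harder than its static counterpart because the adversary can plan. What it reports now changes the belief against which it will play later. The problem is therefore a zero-sum game in which only one player sees the state. Such games can be solved in time exponential in the horizon \cite{KMS94}, or by working over the space of beliefs \cite{HBKK23}, at a cost exponential in the number of states. For HMMs with general dynamics, we know of no earlier algorithm that provably approaches the minimax risk and avoids both exponentials.

\paragraph{Observability.} We use the assumption introduced by Even-Dar, Kakade and Mansour \cite{EKM07}, under which Golowich, Moitra and Rohatgi \cite{GMR22} showed that POMDPs can be planned in quasipolynomial time. A \emph{sensor} is a stochastic matrix $\bO$ whose row $\bO(\cdot|x)$ is the law of the observation in state $x$. It is \emph{$\gamma$-observable} if
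\[
\norm{\bO^\top b-\bO^\top b'}_1\ge\gamma\norm{b-b'}_1\qquad\text{for all distributions $b,b'$ over states.}
\]
We describe the adversary by an \emph{uncertain HMM}. At step $h$ and state $x$, and knowing the whole past, it picks the law of the observation from a polytope $\fO_h(x)$ and the law of the next state from a polytope $\fT_h(x)$. Section~\ref{sec:prelim} gives the formal definitions.

\begin{assumption}\label{ass:obs}
An uncertain HMM is \emph{$\rho$-observable} if, for each $h$, every sensor whose rows satisfy $\bO(\cdot|x)\in\fO_h(x)$ is $\rho$-observable.
\end{assumption}

The main example is Huber contamination of a $\gamma$-observable HMM at rate $\eta$. The sensors available to the adversary are then $(1-\eta)\bO_h+\eta Q$, with $Q$ an arbitrary stochastic matrix. By the triangle inequality, Assumption~\ref{ass:obs} holds with
\begin{equation}\label{eq:rho}
\rho=(1-\eta)\gamma-\eta,
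\end{equation}
which is positive exactly when $\eta<\gamma/(1+\gamma)$. Nothing is required of the sets $\fT_h(x)$. The transitions may be deterministic, contaminated at any rate, or left entirely to the adversary.

\paragraph{Main results.} A filter outputs an estimate at each step and suffers a loss in $[0,1]$ that depends on the estimate and the hidden state. Its risk is its expected average loss. Let $R^\star$ be the smallest worst-case risk of any filter, with no limit on memory or computation.

\begin{theorem}\label{thm:main}
Let $\epsilon,\rho\in(0,1]$. Given a $\rho$-observable uncertain HMM of description length $N$, one can compute in time $N^{O(1/(\rho^2\epsilon))}$ a filter whose worst-case risk is at most $R^\star+\epsilon$, together with the value of that risk. The filter reads only the last $\lceil 2/(\rho^2\epsilon)\rceil$ observations.
\end{theorem}

The benchmark is the minimax risk of the given instance. Thus the theorem is informative even when the corruptions are strong enough to put the clean posterior out of reach.

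The idea we take from \cite{GMR22} is that observability alone makes a filter forget its prior exponentially fast, and that the way to prove this is to follow the \emph{square root} of a divergence. Their bound after $k$ steps is $O(S(1-c\gamma^4)^k)$, where $S$ is the number of states. In our argument the factor $S$ would put $\log S$ into the exponent of the running time. We show that it disappears when the filter is initialized with the correct marginal law.

\begin{theorem}[Dimension-free stability; informal statement of Theorem~\ref{thm:stability}]\label{thm:stability-intro}
In a $\gamma$-observable HMM, let $z$ be any information about the past. After $k$ further observations, the posteriors of the current state computed with and without $z$ have expected total variation distance at most $(1-\gamma^2)^{k/2}$.
\end{theorem}

This bound also answers a second question. Suppose that an adversary sees all states and observations, including future ones, and replaces any $\eta$ fraction of the observations. How well can we recover the posteriors that the clean data would have given?

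\begin{theorem}[Informal statement of Theorems~\ref{thm:strong} and~\ref{thm:strong-lb}]\label{thm:strong-intro}
Let $\gamma\le 1/2$ and $0<\eta\le\gamma^2/2$. Over $\gamma$-observable HMMs with any number of states, the best achievable average total variation error is
\[
\Theta\Big(\frac{\eta}{\gamma^2}\log\frac{\gamma^2}{\eta}\Big),
\]
and it is attained by an efficient online algorithm.
\end{theorem}

\paragraph{Lower bounds.} In view of Theorem~\ref{thm:stability-intro}, one would expect a logarithmic window to suffice in Theorem~\ref{thm:main}. It does not.

\begin{theorem}[Informal statement of Theorem~\ref{thm:memory-lb}]\label{thm:memory-intro}
For every small $\epsilon$ there is a $1/6$-observable uncertain HMM with $\mathrm{poly}(1/\epsilon)$ states in which any filter with worst-case risk at most $R^\star+\epsilon$ needs a window of length $\Omega(1/\epsilon)$.
\end{theorem}

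The dependence of the window on $\rho$ is also optimal, and at the threshold $\eta=\gamma/(1+\gamma)$ no bounded window suffices (Proposition~\ref{prop:threshold}). Under the Exponential Time Hypothesis, the scheme cannot be made fully polynomial, even for $\rho=1/2$ (Proposition~\ref{prop:eth}).

\paragraph{Discussion.} Theorem~\ref{thm:main} concerns adversaries that know the past and the present. For adversaries that also know the future, Theorem~\ref{thm:strong-intro} is optimal over the class of models, but we do not know how to be optimal on each instance. Theorem~\ref{thm:memory-intro} and Proposition~\ref{prop:eth} use adversarial transitions, so a better dependence on $\epsilon$ may be possible when only observations are corrupted.

\subsection{Related work}

\paragraph{Robust filtering.} Kassam and Poor \cite{KP85} survey the classical minimax theory. The closest algorithmic work is that of Chen, Koehler, Moitra and Yau \cite{CKMY22}, who tolerate a constant rate of randomly located corruptions in linear systems with Gaussian noise. Their methods rely on linearity, and their benchmark is an oracle rather than the minimax risk. For nonlinear models, a common approach is to modify the likelihood so that outliers have bounded influence \cite{BADJ20}. Yiu et al.\ \cite{YSCD26} recently did so for infinite HMMs. Bounded influence does not say how far a filter is from the best robust one. Hopkins and Li \cite{HL24} prove that belief propagation is robust to randomly located corruptions in the binary broadcast model on trees, at high signal-to-noise ratio.

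\paragraph{Filter stability.} Even-Dar et al.\ \cite{EKM07} used observability to bound the error of a filter that is run with a fixed, slightly wrong model. Exponential stability without mixing is due to Golowich, Moitra and Rohatgi \cite{GMR22}. The conference version \cite{GMR23} applies it to learning HMMs and to computing coarse correlated equilibria. Their theorem starts the filter from the uniform prior, and in that form a window of length $\Omega(\log S)$ is unavoidable (Example~\ref{ex:uniform}). Applied directly to the problem of Theorem~\ref{thm:strong-intro}, it gives error $O(\eta\gamma^{-4}\log(S/\eta))$, which is vacuous for fixed $\eta$ and large $S$. Our potential is borrowed from the study of repeated quantum measurements. There the purity of a state is a known submartingale \cite{MK06}, and exponential purification has been proved with constants that depend on the model \cite{BFPP19}.

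\paragraph{Robust planning and games.} Choosing an uncertainty set separately for each state is standard for robust MDPs \cite{Iye05,NE05} and robust POMDPs \cite{Oso15}. Liu and Zhang \cite{LZ23} use observability to solve partially observable games in quasipolynomial time, assuming that beliefs given the shared information do not depend on the players' strategies. That assumption fails here, since manipulating the belief is the adversary's whole purpose.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:stability} proves the stability theorem. Section~\ref{sec:filtering} contains the algorithms, and Section~\ref{sec:lower} the lower bounds.

\section{Preliminaries}\label{sec:prelim}

States, observations and estimates range over finite sets $\MS$, $\MO$ and $\MA$, and $S=|\MS|$. We write $\Delta^{\MS}$ for the distributions on $\MS$ and $y_{a:b}$ for $(y_a,\dots,y_b)$. Logarithms are natural, and $\norm{\cdot}$ is the Euclidean norm (the Frobenius norm for matrices).

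\subsection{Uncertain HMMs}

An uncertain HMM consists of a horizon $H$, an initial law $b_1\in\Delta^\MS$, loss functions $\ell_h:\MA\times\MS\to[0,1]$, and nonempty polytopes $\fO_h(x)\subseteq\Delta^\MO$ and $\fT_h(x)\subseteq\Delta^\MS$. Each polytope is given by a list of rational vertices. An ordinary HMM is the case where every polytope is a point. Under Huber contamination, $\fO_h(x)$ has the vertices $(1-\eta)\bO_h(\cdot|x)+\eta\delta_y$ for $y\in\MO$.

\begin{definition}
A law $P$ of $(x_{1:H},y_{1:H})$ is \emph{admissible} if $x_1\sim b_1$ and
\[
P(y_h=\cdot\mid x_{1:h},y_{1:h-1})\in\fO_h(x_h),\qquad P(x_{h+1}=\cdot\mid x_{1:h},y_{1:h})\in\fT_h(x_h)
\]
whenever the conditioning events have positive probability.
\end{definition}

We identify an adversary with the admissible law that it induces. Each condition says that a vector of marginal probabilities of $P$ lies in the cone over a polytope. Hence the admissible laws form a polytope. In particular they include the laws induced by adversaries with private randomness.

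\subsection{Filters and risk}

A \emph{filter} $f$ is a sequence of maps $f_h:\MO^h\to\Delta^\MA$. Its risk against $P$, and the minimax risk, are
\[
R(f,P)=\frac1H\sum_{h=1}^H\E_P\sum_{a\in\MA}f_h(a|y_{1:h})\,\ell_h(a,x_h),\qquad R^\star=\min_f\max_{P\text{ admissible}}R(f,P).
\]
A filter has \emph{window} $L$ if each $f_h$ depends only on the last $L$ observations.

We will use a special kind of window. Divide the steps into consecutive blocks of length $L$, the last of which may be shorter. If the block of step $h$ begins at $s$, put $w_h=y_{s:h}$ and $w_h^-=y_{s:h-1}$. Thus $w_{h+1}^-$ is empty if a block begins at $h+1$, and equals $w_h$ otherwise. A \emph{block filter} is one in which $f_h$ depends only on $w_h$.

\subsection{Divergences}

Let $\TV(p,q)=\frac12\norm{p-q}_1$, and let $\BC(p,q)=\sum_x\sqrt{p(x)q(x)}$ be the Bhattacharyya coefficient. We use two standard consequences of the Cauchy--Schwarz inequality. First, $\TV\le\sqrt{1-\BC^2}$. Second, applying the same Markov kernel to $p$ and $q$ does not decrease $\BC$.

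\section{Technical overview}\label{sec:overview}

\paragraph{Why truncation is not enough.} For a known model, one obtains a short-memory filter by running the Bayes filter on a recent window. Against an adversary, this works only while most windows are clean. That requires $\eta\ll\gamma^2$, whereas observability survives until $\eta\approx\gamma$. Nor can we apply filter stability to an arbitrary adversary. Its behavior may depend on old observations, and those observations then remain useful indefinitely.

\paragraph{A forgetful least favorable adversary.} We never analyze the minimax filter. Instead we restrict attention to block filters, and use the minimax theorem to get an adversary that is least favorable for this class. A block filter's risk depends only on the laws of the pairs $(x_h,w_h)$. So the adversary loses nothing by forgetting everything except the current state and the current block. The process within a block is then an HMM whose kernels depend on the block's own observations, and all its sensors are observable. By stability, earlier blocks are worth at most $2/\rho^2$ in total loss per block. This one adversary is therefore nearly least favorable for \emph{all} filters.

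\paragraph{Contraction via purity.} The proof in \cite{GMR22} turns on a dichotomy. An observation either lowers a divergence in expectation or makes it fluctuate, and in both cases the square root contracts. The divergences used there grow with $S$. We use one that is at most $1$ and has the form $1-\norm{\E u(x)}^2$, where $u$ maps states to unit vectors. An observation moves $m=\E u(x)$ by a mean-zero increment $d$. The quantity $\norm d^2$ produces the drift, and $\langle m,d\rangle$ produces the fluctuation. We combine the two into a single Euclidean norm of $d$. Since observability extends to vector-valued functions with no loss, both branches of the dichotomy are handled at once.

\paragraph{Why the window cannot be logarithmic.} Blocks cost $1/L$ per step, and sliding windows might seem to avoid this. But against a sliding window the adversary's memory slides too, and it never has to forget. In our lower bound, the losses of the filter telescope as long as it keeps using a long public key. Each step reveals only a constant amount of information about the key, so a filter that has dropped it cannot learn it again in time.

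\section{Dimension-free stability of belief states}\label{sec:stability}

We allow the kernels to depend on earlier observations, since this is the form that the application needs.

\begin{theorem}\label{thm:stability}
Let $z,x_1,y_1,x_2,y_2,\dots$ be finitely-valued random variables, where $(z,x_1)$ has any joint law. Suppose that, conditionally on all earlier variables in this list,
\[
y_k\sim\bO_k^{y_{1:k-1}}(\cdot|x_k),\qquad x_{k+1}\sim\bT_k^{y_{1:k}}(\cdot|x_k),
\]
where the transition kernels are arbitrary and every sensor is $\gamma$-observable. Then for all $k\ge1$,
\[
\E\,\TV\big(\Pr(x_k=\cdot\mid z,y_{1:k}),\ \Pr(x_k=\cdot\mid y_{1:k})\big)\le(1-\gamma^2)^{k/2}.
\]
\end{theorem}

\subsection{Contraction under one observation}

In this subsection $\bO$ is $\gamma$-observable, $x$ has an arbitrary law $b$, and $y\sim\bO(\cdot|x)$. The first lemma uses the classical embedding of Euclidean space into $L^1$ by Gaussian averaging.

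\begin{lemma}\label{lem:vector}
If $F:\MS\to\RR^n$ satisfies $\E F(x)=0$, then $\E\norm{\E[F(x)|y]}\ge\gamma\,\E\norm{F(x)}$.
\end{lemma}

\begin{proof}
First let $n=1$. The vector $v(x)=b(x)F(x)$ sums to zero, so it is a multiple of a difference of two distributions. Hence
\[
\E\big|\E[F(x)|y]\big|=\norm{\bO^\top v}_1\ge\gamma\norm v_1=\gamma\,\E|F(x)|.
\]
For general $n$, apply this to $\langle g,F\rangle$ and average over a standard Gaussian vector $g$. Since $\E_g|\langle g,v\rangle|=\sqrt{2/\pi}\,\norm v$ for every $v$, the same constant appears on both sides.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:sphere}
Let $u:\MS\to\RR^n$ satisfy $\norm{u(x)}=1$ for all $x$. Put $m=\E u(x)$ and $m_y=\E[u(x)|y]$. Then
\[
\E\sqrt{1-\norm{m_y}^2}\le\sqrt{1-\gamma^2}\,\sqrt{1-\norm m^2}.
\]
\end{lemma}

\begin{proof}
Let $I=1-\norm m^2$. If $I=0$ then $u(x)$ is almost surely constant and both sides vanish. Otherwise define an affine function and a linear map by
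\[
\lambda(d)=1-\frac{\langle m,d\rangle}{I},\qquad\Lambda d=\Big(\frac{d}{\sqrt I},\ \frac{\langle m,d\rangle}{I}\Big)\in\RR^{n+1}.
\]
Expanding the squares gives
\begin{equation}\label{eq:identity}
1-\norm{m+d}^2=I-2\langle m,d\rangle-\norm d^2=I\big(\lambda(d)^2-\norm{\Lambda d}^2\big).
\end{equation}
If $\norm{m+d}\le1$, then $I\lambda(d)=1-\langle m,m+d\rangle>0$. So \eqref{eq:identity} implies $\lambda(d)\ge\norm{\Lambda d}$, with equality when $\norm{m+d}=1$.

The function $F(x)=\Lambda(u(x)-m)$ has mean zero, and by the equality case $\E\norm{F(x)}=\E\lambda(u(x)-m)=1$. Put $a_y=\lambda(m_y-m)$ and $c_y=\norm{\Lambda(m_y-m)}$. Then $a_y\ge c_y$ and $\E a_y=1$. Moreover $c_y=\norm{\E[F(x)|y]}$, so Lemma~\ref{lem:vector} gives $\E c_y\ge\gamma$. By \eqref{eq:identity} and Cauchy--Schwarz,
\[
\E\sqrt{1-\norm{m_y}^2}=\sqrt I\;\E\sqrt{(a_y-c_y)(a_y+c_y)}\le\sqrt I\sqrt{(1-\E c_y)(1+\E c_y)}\le\sqrt I\sqrt{1-\gamma^2}.\qedhere
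\]
\end{proof}

\subsection{The potential}

Let $\nu$ be a joint law of $(z,x)$. Write $\nu_z$ for the law of $x$ given $z$, and $\bar\nu$ for the marginal law of $x$. With $z,z'$ drawn independently from the marginal law of $z$, define
\[
\Phi(\nu)=\sqrt{1-\E_{z,z'}\BC(\nu_z,\nu_{z'})^2}.
\]

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item $\E_z\TV(\nu_z,\bar\nu)\le\Phi(\nu)\le1$.
\item Applying to $x$ a Markov kernel that does not depend on $z$ does not increase $\Phi$.
\item Suppose that $y\sim\bO(\cdot|x)$ given $(z,x)$, where $\bO$ is $\gamma$-observable. If $\nu^y$ is the law of $(z,x)$ given $y$, then $\E\Phi(\nu^y)\le\sqrt{1-\gamma^2}\,\Phi(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), convexity of $\TV$ and Jensen's inequality give
\[
\E_z\TV(\nu_z,\bar\nu)\le\E_{z,z'}\TV(\nu_z,\nu_{z'})\le\E_{z,z'}\sqrt{1-\BC(\nu_z,\nu_{z'})^2}\le\Phi(\nu).
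\]
For (2), the law of $z$ is unchanged and no Bhattacharyya coefficient decreases.

For (3), let $u(x)$ be the matrix with entries $u(x)_{z,z'}=\sqrt{\nu(z|x)\nu(z'|x)}$, choosing $\nu(\cdot|x)$ arbitrarily when $\bar\nu(x)=0$. Then $\norm{u(x)}=1$, and
\[
\big(\E u(x)\big)_{z,z'}=\sum_x\sqrt{\nu(z,x)\nu(z',x)}=\sqrt{\nu(z)\nu(z')}\,\BC(\nu_z,\nu_{z'}).
\]
Thus $\Phi(\nu)^2=1-\norm{\E u(x)}^2$. Conditioning on $y$ does not change the law of $z$ given $x$. The same computation therefore gives $\Phi(\nu^y)^2=1-\norm{\E[u(x)|y]}^2$, with the same function $u$. Now apply Lemma~\ref{lem:sphere}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stability}}]
Let $\nu_k^-$ and $\nu_k$ be the laws of $(z,x_k)$ given $y_{1:k-1}$ and given $y_{1:k}$, respectively. Once the observations that index a kernel are fixed, that kernel does not depend on $z$. So parts (3) and (2) of Lemma~\ref{lem:potential} give
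\[
\E[\Phi(\nu_k)\mid y_{1:k-1}]\le\sqrt{1-\gamma^2}\,\Phi(\nu_k^-),\qquad\Phi(\nu_{k+1}^-)\le\Phi(\nu_k).
\]
Since $\Phi(\nu_1^-)\le1$, induction gives $\E\Phi(\nu_k)\le(1-\gamma^2)^{k/2}$. Part (1), applied to $\nu_k$, finishes the proof.
\end{proof}

\section{Robust Filtering with Short Memory}\label{sec:filtering}

\subsection{The minimax filter}

Let $R_L$ be the smallest worst-case risk of a block filter with block length $L$. We show that $R_L$ is close to $R^\star$, and then that it is the value of a small linear program.

\begin{theorem}\label{thm:block}
In every $\rho$-observable uncertain HMM, $R^\star\le R_L\le R^\star+\dfrac{2}{\rho^2L}$.
\end{theorem}

Call an admissible law \emph{forgetful} if, given the past, the law of $y_h$ depends only on $(x_h,w_h^-)$ and the law of $x_{h+1}$ depends only on $(x_h,w_h)$. The next lemma is an instance of the reduction to Markov strategies of Derman and Strauch \cite{DS66}.

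\begin{lemma}\label{lem:forgetful}
For every admissible $P$ there is a forgetful $P'$ under which $(x_h,w_h)$ has the same law as under $P$, for each $h$.
\end{lemma}

\begin{proof}
Let $P'$ start from $b_1$ and use the kernels
\[
\bO_h^{w}(y|x)=P(y_h=y\mid x_h=x,\,w_h^-=w),\qquad\bT_h^{w}(x'|x)=P(x_{h+1}=x'\mid x_h=x,\,w_h=w).
\]
Each row is an average of points of $\fO_h(x)$ or $\fT_h(x)$, so it lies in that polytope. If the conditioning event is null, take any point of the polytope. Hence $P'$ is admissible and forgetful.

The laws of $(x_1,w_1^-)$ under $P$ and $P'$ agree. If the laws of $(x_h,w_h^-)$ agree, then by the choice of kernels so do those of $(x_h,w_h)$, and then those of $(x_{h+1},w_h)$. Since $w_{h+1}^-$ is a function of $w_h$, the induction continues.
\end{proof}

\begin{lemma}\label{lem:past-useless}
If $P'$ is forgetful, there is a block filter $g$ such that $R(g,P')\le R(f,P')+2/(\rho^2L)$ for every filter $f$.
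\end{lemma}

\begin{proof}
Put $V_h(b)=\min_a\sum_xb(x)\ell_h(a,x)$. Since losses lie in $[0,1]$, we have $|V_h(b)-V_h(b')|\le\TV(b,b')$. Under $P'$, let $p_h$ be the law of $x_h$ given $y_{1:h}$, and let $p_h'$ be its law given $w_h$. Let $g$ play a minimizer for $p_h'$. At step $h$ the expected loss of $g$ is $\E V_h(p_h')$, and that of any $f$ is at least $\E V_h(p_h)$. Therefore
\[
R(g,P')-R(f,P')\le\frac1H\sum_{h=1}^H\E\,\TV(p_h,p_h').
\]
The first block contributes nothing. Consider a later block that begins at $s$, and put $z=y_{1:s-1}$. The variables $z,x_s,y_s,x_{s+1},\dots$ of this block satisfy the hypotheses of Theorem~\ref{thm:stability}. Indeed, their kernels depend only on observations within the block, and their sensors are $\rho$-observable by Assumption~\ref{ass:obs}. The block therefore contributes at most
\[
\sum_{k\ge1}(1-\rho^2)^{k/2}\le\sum_{k\ge1}(1-\rho^2/2)^k\le\frac{2}{\rho^2}
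\]
to the sum. There are at most $H/L$ later blocks.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:block}}]
The first inequality is immediate. For the second, note that $R$ is bilinear, and that the block filters and the admissible laws both form polytopes. By von Neumann's minimax theorem, some admissible $P$ satisfies $R(g,P)\ge R_L$ for every block filter $g$. Take $P'$ from Lemma~\ref{lem:forgetful}, so that $R(g,P')=R(g,P)$ for every block filter. With $g$ from Lemma~\ref{lem:past-useless} and $f$ a minimax filter,
\[
R_L\le R(g,P')\le R(f,P')+\frac{2}{\rho^2L}\le R^\star+\frac{2}{\rho^2L}.\qedhere
\]
\end{proof}

\paragraph{The algorithm.} Set $L=\lceil2/(\rho^2\epsilon)\rceil$. Introduce variables $f_h(\cdot|w)\in\Delta^\MA$ and real variables $U_h(x,w^-)$ and $W_h(x,w)$, where $w^-$ and $w$ range over the possible values of $w_h^-$ and $w_h$. Let $w^+$ denote the value of $w_{h+1}^-$ when $w_h=w$. Minimize $\frac1H\sum_xb_1(x)U_1(x,\emptyset)$ subject to
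\begin{align}
U_h(x,w^-)&\ge\sum_yq(y)\,W_h\big(x,(w^-,y)\big)&&\text{for each vertex $q$ of $\fO_h(x)$},\label{eq:lp1}\\
W_h(x,w)&\ge\sum_af_h(a|w)\ell_h(a,x)+\sum_{x'}p(x')\,U_{h+1}(x',w^+)&&\text{for each vertex $p$ of $\fT_h(x)$},\label{eq:lp2}
\end{align}
where the last sum is omitted for $h=H$. Output $f$ and the optimal value.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix a block filter $f$. Define $U$ and $W$ by backward induction, setting each left side of \eqref{eq:lp1} and \eqref{eq:lp2} equal to the largest of its right sides. The right sides are monotone in $U$ and $W$, so this is the pointwise smallest feasible choice. By the same induction, under any admissible law the expected loss from step $h$ onward, given $(x_{1:h},y_{1:h-1})$, is at most $U_h(x_h,w_h^-)$. Equality holds for the adversary that always picks a maximizing vertex. So the smallest objective value for this $f$ is $\max_PR(f,P)$.

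The program therefore finds a block filter with worst-case risk $R_L$, which is at most $R^\star+\epsilon$ by Theorem~\ref{thm:block}. It is a linear program of size polynomial in $N$ and $|\MO|^L$, so it can be solved in time $N^{O(L)}$.
\end{proof}

\begin{remark}[Fewer observations than states]
Suppose that only the observations are contaminated, and that in the clean model the matrix $\Pr(y_{h:h+m-1}=\cdot\mid x_h=\cdot)$ is $\gamma$-observable for each $h$. Under a forgetful adversary, the corresponding matrix is entrywise at least $(1-\eta)^m$ times the clean one. It is therefore $\rho_m$-observable with $\rho_m=(1-\eta)^m(1+\gamma)-1$. Treat $m$ consecutive observations as one in Lemma~\ref{lem:potential}. If $\rho_m>0$, each complete group contracts $\E\Phi$ by $\sqrt{1-\rho_m^2}$, and the remaining steps do not increase it. Theorem~\ref{thm:block} then holds with error $2m/(\rho_m^2L)$.
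\end{remark}

\subsection{Adversaries that see the future}

Now let $(x_{1:H},y_{1:H})$ be drawn from an ordinary HMM. An \emph{$\eta$-attack} is a randomized function of the whole trajectory that returns a sequence $\tilde y$ differing from $y$ in at most $\eta H$ positions. An estimator sees $\tilde y$ and outputs $\hat p_1,\dots,\hat p_H\in\Delta^\MS$. Its \emph{error} is
\[
\frac1H\sum_{h=1}^H\E\,\TV\big(\hat p_h,\ \Pr(x_h=\cdot\mid y_{1:h})\big).
\]

\begin{theorem}\label{thm:strong}
Suppose that the HMM is $\gamma$-observable and $\delta=\eta/\gamma^2\in(0,1)$. Let $L=\lceil2\gamma^{-2}\log(1/\delta)\rceil$. There is an online estimator that uses $O(LS^2)$ arithmetic operations per step and has error at most $2\delta\log(e/\delta)$ under every $\eta$-attack.
\end{theorem}

\begin{proof}
At step $h$, put $s=\max(1,h-L+1)$. Run the Bayes filter on $\tilde y_{s:h}$, starting from the unconditional law of $x_s$, which can be maintained recursively. Output the result, or any distribution if $\tilde y_{s:h}$ has probability zero.

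On clean data the output is $\Pr(x_h=\cdot\mid y_{s:h})$. This is exact if $s=1$. Otherwise Theorem~\ref{thm:stability}, with $z=y_{1:s-1}$, bounds its expected error by $(1-\gamma^2)^{L/2}\le\delta$. Each replaced observation changes at most $L$ outputs. So the attack adds at most $\eta L\le2\delta\log(1/\delta)+\delta$ to the error.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Minimax filters need long memory}

\begin{theorem}\label{thm:memory-lb}
For every $L\ge1$ there is a $1/6$-observable uncertain HMM with horizon $H=2L+5$, with $O(L^6)$ states and observations, and with $2^{O(L)}$ possible estimates, in which every filter with window $L$ has worst-case risk at least $R^\star+1/(1080H)$.
\end{theorem}

We start from a small-bias code \cite{NN93}. Put $\theta=1/(32H)$ and $J=\lceil2(H+1)/\theta^2\rceil$. Choose $g_1,\dots,g_J\in\mathbb F_2^H$ such that $|\frac1J\sum_j(-1)^{\langle r,g_j\rangle}|\le\theta$ for all $r\ne0$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $2^{H+1}e^{-J\theta^2/2}<1$.

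Let $\Sigma=[J]\times\{\pm1\}$ and $D=|\Sigma|$, so that $16\le D=O(L^3)$. For $r\in\mathbb F_2^H$ define
\[
\chi_r(j,s)=s\,(-1)^{\langle r,g_j\rangle},\qquad\mu_r(\sigma)=\frac{1+\chi_r(\sigma)/2}{D}.
\]
Each $\mu_r$ is a distribution on $\Sigma$, and
\begin{equation}\label{eq:corr}
\E_{\mu_r}\chi_r=\tfrac12,\qquad|\E_{\mu_{r'}}\chi_r|\le\theta/2\quad\text{for }r'\ne r.
\end{equation}
Let $K(\tau|\sigma)=\frac12\one[\tau=\sigma]+\frac1{2D}$ be a noisy channel on $\Sigma$, and put $k=K(\sigma|\sigma)$. On input $\mu_r$ its output has law $q_r(\tau)=(1+\chi_r(\tau)/4)/D$. Define
\[
\beta_r(\tau,\sigma)=\chi_r(\sigma)\,\frac{q_r(\tau)}{K(\tau|\sigma)},\qquad\text{so that }|\beta_r|\le\tfrac52.
\]
The ratio is an importance weight that cancels the Bayes update caused by seeing $\tau$. The model is as follows.

\begin{enumerate}
\item The state at step $h$ is $(\sigma_{h-1},\sigma_h,\xi_h)\in\Sigma\times\Sigma\times\{0,1\}$. Initially $\sigma_0$ is a fixed symbol, $\sigma_1\sim\mu_0$ and $\xi_1=0$. In each transition $\sigma_h$ is copied, and the adversary chooses $(\sigma_{h+1},\xi_{h+1})$ freely. The \emph{key} at step $h$ is $\kappa_h=(\xi_1,\dots,\xi_h,0,\dots,0)\in\mathbb F_2^H$. It is not part of the state.
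\item The sensor is fixed. It outputs $\xi_h$ and a noisy copy $\tau_h\sim K(\cdot|\sigma_h)$. Independently, with probability $1/2$, it also \emph{shows} $\sigma_{h-1}$.
\item There is no loss at step $1$. At later steps, the estimate $\mathsf{name}(\sigma)$ costs $-45$ if $\sigma=\sigma_{h-1}$ and $90$ otherwise. The estimate $\mathsf{test}(r,\tau,\tau')$ costs
\[
\beta_{r+\xi_he_h}(\tau',\sigma_h)-\beta_r(\tau,\sigma_{h-1})-20\cdot\one[\tau=\sigma_{h-1}]-20\cdot\one[\tau'=\sigma_h],
\]
where $e_h$ is the $h$th standard basis vector. At step $H$ the first term is omitted.
\end{enumerate}

All costs lie in $[-45,90]$, and we take the loss to be $(\text{cost}+45)/135$.

To check observability, note that any $v\in\RR^\Sigma$ satisfies $v=2K^\top v-\frac1D\langle\one,K^\top v\rangle\one$, so $\norm{K^\top v}_1\ge\norm v_1/3$. For a signed vector $v$ on states, the observations that show $\sigma_{h-1}$ therefore contribute $\frac12\sum_{\sigma,\xi}\norm{K^\top v(\sigma,\cdot,\xi)}_1\ge\norm v_1/6$ to $\norm{\bO^\top v}_1$.

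Put $c_0=-\frac{45}2-20k$.

\begin{lemma}\label{lem:long}
Some filter has expected total cost $(H-1)c_0-\frac14$ against every adversary.
\end{lemma}

\begin{proof}
At step $h\ge2$, name $\sigma_{h-1}$ if it is shown, and otherwise play $\mathsf{test}(\kappa_{h-1},\tau_{h-1},\tau_h)$. Fix an adversary and put $B_h=\E\beta_{\kappa_h}(\tau_h,\sigma_h)$. Whether $\sigma_{h-1}$ is shown is independent of all the variables that enter the cost of the test. Also $\Pr(\tau_i=\sigma_i)=k$ for every $i$. So the expected cost is $c_0+\frac12(B_h-B_{h-1})$ at a step $2\le h<H$, and $c_0-\frac12B_{H-1}$ at step $H$. The sum telescopes, and $B_1=\E_{\mu_0}\chi_0=\frac12$.
\end{proof}

\begin{lemma}\label{lem:short}
Against some adversary, every filter with window $L$ has expected total cost at least $(H-1)c_0-\frac18$.
\end{lemma}

\begin{proof}
For each $h\ge2$ the adversary draws a fresh uniform bit $\xi_h$, and then draws $\sigma_h\sim\mu_{\kappa_h}$. Fix $h\ge2$ and condition on all observations up to step $h$. These determine $\kappa_{h-1}$ and $\kappa_h$.

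If $\sigma_{h-1}$ is shown, we simply use that every cost is at least $-45$. Otherwise $\sigma_{h-1}$ and $\sigma_h$ have the conditional laws
\[
\pi_i(\sigma)=\frac{\mu_{\kappa_i}(\sigma)K(\tau_i|\sigma)}{q_{\kappa_i}(\tau_i)},\qquad i\in\{h-1,h\}.
\]
Here $\pi_i(\tau_i)\in\{\frac23k,\frac65k\}\subset[\frac13,\frac23]$, and $\pi_i(\sigma)\le1/D\le\frac1{12}$ for $\sigma\ne\tau_i$. Consequently, naming any symbol has conditional expected cost at least $-45\cdot\frac23+90\cdot\frac13=0$.

Now consider $\mathsf{test}(r,\tau,\tau')$. If $\tau\ne\tau_{h-1}$, replacing $\tau$ by $\tau_{h-1}$ changes the $\beta$ term by at most $5$. It lowers the expectation of the indicator term by at least $20(\frac13-\frac1{12})=5$. The same holds for $\tau'$. So for each $r$, the cheapest test has $\tau=\tau_{h-1}$ and $\tau'=\tau_h$. For these values,
\[
\E_{\sigma\sim\pi_i}\beta_r(\tau_i,\sigma)=\frac{q_r(\tau_i)}{q_{\kappa_i}(\tau_i)}\,\E_{\mu_{\kappa_i}}\chi_r.
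\]
By \eqref{eq:corr}, this equals $\frac12$ if $r=\kappa_i$, and has absolute value at most $\frac53\cdot\frac\theta2\le\theta$ otherwise. Moreover, $r+\xi_he_h=\kappa_h$ if and only if $r=\kappa_{h-1}$. Hence for $h<H$ the two $\beta$ terms together have expectation at least $-2\theta$. For $h=H$ the single $\beta$ term has expectation $-\frac12$ if $r=\kappa_{H-1}$, and at least $-\theta$ otherwise.

Let $G_h=-45$ if $\sigma_{h-1}$ is shown, and $G_h=-20(\pi_{h-1}(\tau_{h-1})+\pi_h(\tau_h))$ otherwise. Then $\E G_h=c_0$. We have shown that every estimate has conditional expected cost at least $G_h-2\theta$, except that a test with $r=\kappa_{H-1}$ at step $H$ may save a further $\frac12$. If the filter plays such a test with probability $p$, its expected total cost is at least
\[
(H-1)c_0-2\theta H-\frac p2=(H-1)c_0-\frac1{16}-\frac p2.
\]

It remains to bound $p$. The filter's estimate at step $H$ is a randomized function of $\xi_{H-L+1:H}$ and $\sigma_{H-L:H}$. Given all the bits, the law of these $L+1$ symbols is pointwise at most $(3/2)^{L+1}$ times the uniform law. If the symbols were uniform and independent of the bits, the filter would guess the $L+4$ bits $\xi_{2:H-L}$ with probability at most $2^{-(L+4)}$. Therefore $p\le(3/2)^{L+1}2^{-(L+4)}\le\frac18$.
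\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:memory-lb}}]
Lemmas~\ref{lem:long} and~\ref{lem:short} give a gap of $\frac18$ in total cost. Dividing by $135H$ converts this into a gap in risk.
\end{proof}

\subsection{The corruption threshold}

In this subsection and the next, the state is a sign $x\in\{\pm1\}$. The \emph{exact sensor} outputs $x$. The \emph{sensor with bias $\gamma$} outputs $x$ with probability $(1+\gamma)/2$ and $-x$ otherwise. Both are $\gamma$-observable.

\begin{proposition}\label{prop:threshold}
Let $\gamma\le1/4$ and $\eta\le\gamma/(1+\gamma)$, and define $\rho\ge0$ by \eqref{eq:rho}. For every $L$ with $16\rho^2L\le1$, there is a $\gamma$-observable HMM with two states in which, under Huber contamination of the observations at rate $\eta$, every filter with window $L$ has worst-case risk at least $R^\star+1/13$.
\end{proposition}

\begin{proof}
Let $H=4L$. The state is uniformly random and never changes, and the loss is $1$ for a wrong guess of the state and $0$ otherwise. The first sensor is exact and the others have bias $\gamma$. Always guessing $y_1$ shows that $R^\star\le\eta\le1/5$.

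Let the adversary output $-x$ at every opportunity. Given $x$, the observations after the first are then independent with bias $\rho$. For $h>L$, the two possible laws of the window have Bhattacharyya coefficient $(1-\rho^2)^{L/2}$. Their total variation distance is therefore at most $\rho\sqrt L\le\frac14$. So the filter errs with probability at least $\frac38$ on three quarters of the steps, and its risk is at least $\frac9{32}>\frac15+\frac1{13}$.
\end{proof}

\subsection{Lower bound for recovering the clean posterior}

\begin{theorem}\label{thm:strong-lb}
Let $\gamma\le1/2$ and $\delta=\eta/\gamma^2\in(0,1)$. There are a $\gamma$-observable HMM with two states and an $\eta$-attack under which every estimator, online or not, has error at least $\frac1{40}\delta\log(1/\delta)$.
\end{theorem}

\begin{proof}
Divide time into independent episodes of length $M=\lceil\log(1/\delta)/(12\gamma^2)\rceil$. In each episode the state is a uniform sign that stays fixed. The first sensor of the episode is exact and the others have bias $\gamma$. The clean posterior is thus always a point mass on the true state.

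Suppose that the first observation of each episode is flipped independently with probability $p=\eta M/2$. Since $\eta\le\delta/4$ and $\sqrt\delta\log(1/\delta)\le2/e$,
\[
\frac{\delta\log(1/\delta)}{24}\le p\le\frac{\delta\log(1/\delta)}{24}+\frac\delta8\le\frac{\sqrt\delta}6.
\]
Let $P_+$ and $P_-$ be the laws of the other $M-1$ observations of an episode under the two states. At each step the estimator's expected error is $\E[1-\hat p_h(x_h)]$. This is at least the Bayes error for guessing the state from the entire corrupted episode, which by symmetry equals
\[
\sum_w\min\{(1-p)P_+(w),\,pP_-(w)\}\ \ge\ p\cdot\Pr_{w\sim P_-}\Big[\frac{P_-(w)}{P_+(w)}\le\frac{1-p}p\Big].
\]
Under $P_-$ the likelihood ratio has mean $\big(1+\frac{4\gamma^2}{1-\gamma^2}\big)^{M-1}\le e^{6\gamma^2(M-1)}\le\delta^{-1/2}$. By Markov's inequality, it exceeds $(1-p)/p$ with probability at most $\frac15$. So the error is at least $\frac45p\ge\frac1{30}\delta\log(1/\delta)$.

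The expected number of flips is $\eta H/2$. To obtain an $\eta$-attack, stop flipping when the budget runs out. The probability that this happens tends to zero as the number of episodes grows, so the stated bound holds for large $H$.
\end{proof}

\subsection{No fully polynomial scheme}

The Exponential Time Hypothesis \cite{IP01} implies that 3SAT on $n$ variables has no algorithm with running time $2^{o(n)}$. The reduction below adapts the one in \cite{GMR22}, with the adversary in the role of the planner.

\begin{proposition}\label{prop:eth}
Under the Exponential Time Hypothesis, no algorithm estimates $R^\star$ to within $\epsilon$ for all $1/2$-observable uncertain HMMs in time $(N/\epsilon)^{o(\log(N/\epsilon))}$.
\end{proposition}

\begin{proof}
Take a formula with $n=k^2$ variables and $m=O(n^3)$ clauses. Split the variables into $k$ groups of size $k$, and let $H=k+1$. A state is a triple $(c,s,v)\in[m]\times\{0,1\}\times\{0,1\}^k$. Initially the clause $c$ is uniform, $s=0$ and $v=0$. In transition $h$ the adversary chooses an assignment $v$ to group $h$. The clause is unchanged, and $s$ becomes $1$ if this assignment satisfies it. The sensor always outputs $v$, and with probability $1/2$ it also outputs $(c,s)$, so it is $1/2$-observable. The only loss is at step $H$, where the filter outputs a clause $\hat c$ and loses $\one[\hat c=c\text{ and }s=1]$.

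If the formula is unsatisfiable, the filter can output a clause that the observed assignment violates, so $R^\star=0$. If it is satisfiable, let the adversary play a fixed satisfying assignment. With probability $2^{-H}$ the sensor never outputs $(c,s)$, and in that event any filter has expected loss $1/m$. Hence $R^\star\ge2^{-H}/(mH)$. Taking $\epsilon$ to be a third of this quantity decides satisfiability, and $N/\epsilon=2^{O(\sqrt n)}$.
\end{proof}

\appendix

\section{An example}

\begin{example}[The uniform prior needs $\Omega(\log S)$ steps]\label{ex:uniform}
Let $\MS=\MO=\{*,1,\dots,S-1\}$. The state $*$ is absorbing, and each numbered state moves to a uniformly random numbered state. State $*$ emits $*$ with probability $3/4$, and otherwise a uniformly random number. State $i$ emits $i$ with probability $3/4$, and otherwise $*$. For a vector $v$ that sums to zero,
\[
\norm{\bO^\top v}_1\ge\tfrac12|v(*)|+\tfrac34\sum_i|v(i)|-\tfrac14|v(*)|\ge\tfrac14\norm v_1,
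\]
so the model is $1/4$-observable. Start the chain at $*$, so that the true posterior is always a point mass. In a filter started from the uniform prior, each observation multiplies the odds of $*$ by at most $3$. After $k$ steps, that filter gives $*$ probability at most $3^k/(S-1)$.
\end{example}

\end{document}
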